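# How Much Worse than ERM Can Distributionally Robust Supervised Learning Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust supervised learning (DRSL) with $f$-divergences trains a classifier against the worst reweighting of its data. Hu et al. (2018) showed that this gains nothing over empirical risk minimization (ERM) if the 0-1 loss is minimized or the model contains all measurable functions. We show that with a linear model and a convex loss, DRSL can be far worse than ERM, even by its own measure of robustness, and we determine by how much.

Suppose that some linear classifier has margin $\gamma$ on all but a fraction $\nu$ of the data. Put $\kappa=1+1/\gamma$, and let $\Phi$ be the concave map from the misclassification rate to its adversarially reweighted value. ERM guarantees a reweighted rate of $\Phi(\kappa\nu)$. For every $f$-divergence, we prove that the best guarantee of DRSL is $\kappa\Phi(\nu)$, up to a factor of 4. A single three-point distribution gives the lower bound for all convex calibrated losses and all regularization strengths. For Gaussian inputs with a fraction $\nu$ of wrong labels, ERM has error $O(\nu\sqrt{\log(1/\nu)})$. We prove that the tight rate of unregularized DRSL is $(\nu\log(1/\nu))^{2/3}$ for the Pearson divergence and $1/\log(1/\nu)$ for the Kullback-Leibler divergence.

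## 1 Introduction

Classifiers are often deployed on data whose distribution differs from the one they were trained on. DRSL with $f$-divergences (Ben-Tal et al., 2013; Duchi & Namkoong, 2021) prepares for this by letting an adversary reweight the training distribution within a divergence ball. The learner minimizes the largest expected loss that the adversary can produce.

Hu et al. (2018) found that in classification this procedure can coincide with ordinary training. Their Theorem 1 states that the adversarial 0-1 risk is a monotone function of the ordinary 0-1 risk. Their Theorem 2 states that DRSL with a calibrated surrogate loss, run over all measurable functions, recovers the Bayes classifier of the training distribution. For a restricted model, their Theorem 3 shows that a DRSL solution is an ERM solution for some steeper loss. They argue informally that the steeper loss is harmful because it amplifies outliers, but they do not quantify the harm.

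This leaves open how far the equivalence with ERM extends. It might survive approximately for restricted models, at least after tuning the loss and the regularization. DRSL would then be a safe default.

We show that the equivalence fails already for linear models in the plane, and we find the size of the failure. Under a margin condition, we give bounds that match within a factor of 4 for every $f$-divergence (Theorem 1). We sharpen them for the Pearson (PE) and Kullback-Leibler (KL) divergences (Theorem 2). We then give matching bounds for Gaussian inputs (Theorems 3 and 4). Table 1 summarizes the rates. They hold at the population level, so more data does not remove them.

**Table 1.** The largest misclassification rate of the learned classifier, for the best convex loss. The radius of the ball is fixed, $\nu\to0$, and $\Lambda=\log(1/\nu)$. The Gaussian rows concern non-increasing Lipschitz losses. The two DRSL columns are new.

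| Setting | ERM | DRSL (PE) | DRSL (KL) |
|---|---|---|---|
| Margin $\gamma$, best regularization | $\Theta(\kappa\nu)$ | $\Theta(\kappa^2\nu)$ | $\nu^{1/\kappa+o(1)}$ |
| Gaussian, no regularization | $\Theta(\nu\sqrt\Lambda)$ | $\Theta((\nu\Lambda)^{2/3})$ | $\Theta(1/\Lambda)$ |
| Gaussian, best $\ell_2$ regularization | $\Theta(\nu\sqrt\Lambda)$ | $\Theta(\nu\Lambda)$ | $\nu e^{\Theta(\sqrt\Lambda)}$ |

**Related work:** The closest results concern ERM. Ben-David et al. (2012) proved that the hinge loss has error at most $\kappa\nu$ and that no convex loss improves this by more than a factor of 2; see also Long & Servedio (2011). They also gave lower bounds of order $\kappa^2\nu$ for the squared hinge loss and $e^{\kappa}\nu$ for the exponential loss. These suggest that steeper losses are worse, but they concern a loss fixed in advance. The steeper loss of Hu et al. depends on the distribution and comes with no lower bound on its steepness. The use of a few atoms to defeat convex losses goes back to Long & Servedio (2010).

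For Gaussian inputs, Diakonikolas et al. (2020) proved the lower bound $\Omega(\nu\sqrt\Lambda)$ for ERM with any monotone convex loss. We borrow their idea of flipping labels far from the origin. Ji et al. (2022) proved an $O(\nu\Lambda)$ upper bound for logistic regression, and we use rotational symmetry in a similar way.

On the DRSL side, Zhai et al. (2021) demonstrated sensitivity to outliers experimentally and proposed a trimmed objective. Duchi & Namkoong (2021) and Aigner-Horev et al. (2026) studied sample complexity when the same loss is used for training and evaluation. Le et al. (2025) studied a mismatch between surrogate and 0-1 losses for Wasserstein balls. We know of no earlier matching bounds on the classification error of $f$-divergence DRSL with convex losses and linear models.

## 2 Review of ERM and DRSL for Linear Classification

This section fixes notation and recalls the known results that we compare against.

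**Classification setting:** Let $p$ be a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$, and write $\xi=yx$. The risk of a parameter $\theta$ is $\mathcal R(\theta)=\mathbb P(\theta^\top\xi\le0)$.

A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\phi'(0)<0$. These are exactly the convex classification-calibrated margin losses (Bartlett et al., 2006). The hinge loss is $\phi(m)=(1-m)_+$.

A *regularizer* is a differentiable convex function $\Omega$ that is unchanged when the sign of any coordinate is flipped. The main example is $\lambda\|\theta\|^2$ with $\lambda\ge0$.

**DRSL with $f$-divergences:** Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous with $f(1)=0$, and let $\delta>0$. For a random variable $L$, define
$$\rho(L)=\sup\{\mathbb E[rL]: r\ge0,\ \mathbb E r=1,\ \mathbb E f(r)\le\delta\}.\tag{1}$$
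The KL divergence has $f(r)=r\log r$, and the PE divergence has $f(r)=(r-1)^2$.

In the terminology of Hu et al., *adversarial risk minimization* (ARM) solves
$$\min_\theta\ J(\theta)+\Omega(\theta),\qquad J(\theta)=\rho\big(\phi(\theta^\top\xi)\big).\tag{2}$$
Ordinary *risk minimization* (RM) replaces $\rho$ by $\mathbb E$. When $p$ is the empirical distribution of a sample, these procedures are called AERM and ERM.

**The adversarial risk:** Robustness is measured by $\mathcal R_{\rm adv}(\theta)=\rho(\mathbf 1\{\theta^\top\xi\le0\})$. Averaging $r$ over an event $E$ and over its complement preserves feasibility in Eq. (1). Hence $\rho(\mathbf 1_E)=\Phi(\mathbb P(E))$, where $\Phi(0)=0$, $\Phi(1)=1$, and otherwise
$$\Phi(t)=\max\Big\{s\in[0,1]: t f\Big(\frac st\Big)+(1-t)f\Big(\frac{1-s}{1-t}\Big)\le\delta\Big\}.$$
Thus $\mathcal R_{\rm adv}=\Phi(\mathcal R)$, which is the identity behind Theorem 1 of Hu et al.

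The constraint is jointly convex in $(s,t)$ and holds at $s=t$. It follows that $\Phi$ is concave and non-decreasing, and that $\Phi(t)\ge t$. As $t\to0$,
$$\Phi(t)\sim\sqrt{\delta t}\quad\text{(PE)},\qquad \Phi(t)\sim\frac{\delta}{\log(1/t)}\quad\text{(KL)}.\tag{3}$$

**The margin condition:** Let $\mathcal P(\nu,\gamma)$ consist of the distributions with bounded inputs for which some $\theta^\circ$ satisfies
$$|\theta^{\circ\top}x|\le1\ \text{almost surely},\qquad \mathbb P(\theta^{\circ\top}\xi<\gamma)\le\nu.$$
This includes the usual Euclidean margin condition for inputs in the unit ball. Throughout, $\kappa=1+1/\gamma$. The first claim below is due to Ben-David et al. (2012), and the second has the same proof.

**Proposition 1.** *Let $p\in\mathcal P(\nu,\gamma)$ with $\kappa\nu\le1$, and use the hinge loss with $\Omega=0$. Every solution of RM has $\mathcal R\le\kappa\nu$, and hence $\mathcal R_{\rm adv}\le\Phi(\kappa\nu)$. Every solution of ARM has $\mathcal R_{\rm adv}\le\kappa\Phi(\nu)$.*

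Indeed, the hinge loss dominates the 0-1 loss, and the hinge loss of $\theta^\circ/\gamma$ is at most $\kappa\mathbf 1\{\theta^{\circ\top}\xi<\gamma\}$. Applying $\mathbb E$ or $\rho$ gives the two claims.

## 3 Analysis of DRSL under a Margin Condition

Concavity gives $\Phi(\kappa\nu)\le\kappa\Phi(\nu)$, so Proposition 1 promises less for ARM than for RM. In this section, we show that the weaker promise is essentially all that ARM can deliver.

**The example:** Given $b_1,b_2>0$ with $b_1+b_2=1/\gamma$, let
$$\xi=\begin{cases}-(b_1,b_2)&\text{with probability }\nu\quad\text{(outliers)},\\ (1,0)&\text{with probability }\eta\quad\text{(minority)},\\ (0,1)&\text{with probability }1-\nu-\eta\quad\text{(majority)}.\end{cases}\tag{4}$$
The choice $\theta^\circ=(\gamma,\gamma)$ shows that this distribution is in $\mathcal P(\nu,\gamma)$. Every nonzero $\theta$ gives some atom a negative margin. Hence Eq. (2) is coercive and has a solution.

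**The general case:** The distribution in our first theorem depends on neither the loss nor the regularizer.

**Theorem 1.** *Fix any $f$ and $\delta$. Let $0<\gamma<1/3$, and let $\nu,\eta>0$ satisfy*
$$\kappa\Phi(\nu)\le1,\qquad \Phi(\eta)<\kappa\Phi(\nu)/4.$$
*Consider Eq. (4) with $b_1=\kappa/2$ and $b_2=\kappa/2-1$.*

1. *For every loss and every regularizer, every solution $\theta$ of ARM gives the minority or the majority a strictly negative margin. In particular, $\mathcal R(\theta)\ge\eta$ and $\mathcal R_{\rm adv}(\theta)\ge\Phi(\eta)$.*
2. *If $\eta>\kappa\nu/2$, then unregularized RM with the hinge loss misclassifies only the outliers, which is optimal among linear classifiers.*

The proof is in Appendix B. Since $\kappa>4$ and $\Phi$ is continuous on $(0,1]$, we can take $\Phi(\eta)$ arbitrarily close to $\kappa\Phi(\nu)/4$. The best guarantee for the adversarial risk of ARM therefore lies between $\kappa\Phi(\nu)/4$ and $\kappa\Phi(\nu)$. This remains true when the loss and regularizer are chosen with full knowledge of $p$.

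**Corollary 1.** *Suppose that $f$ is finite on $(0,\infty)$ and that $f(r)/r\to\infty$. For every $\delta,\epsilon>0$, there is a distribution on which RM with the hinge loss has $\mathcal R_{\rm adv}\le\epsilon$, while ARM has $\mathcal R_{\rm adv}\ge1/5$ for every loss and regularizer.*

The unbounded gap requires unbounded weights. For the conditional value at risk, where the constraint is $r\le r_{\max}$, we have $\Phi(t)=\min\{1,r_{\max}t\}$. The two bounds of Proposition 1 then agree whenever they are below 1.

**The PE and KL cases:** For the two divergences used by Hu et al., we can locate the ordinary risk more precisely.

**Theorem 2.** *Fix $\delta>0$ and $0<\gamma<1/3$, and let $\nu\to0$.*

1. *On every $p\in\mathcal P(\nu,\gamma)$, every solution of unregularized ARM with the hinge loss satisfies*
$$\mathcal R\le(1+\kappa^2/4+o(1))\,\nu\quad\text{(PE)},\qquad \mathcal R\le\nu^{1/\kappa-o(1)}\quad\text{(KL)}.$$
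2. *For each divergence, there is $p\in\mathcal P(\nu,\gamma)$ on which every solution of ARM, for every loss and regularizer, satisfies*
$$\mathcal R\ge(\kappa^2/4-o(1))\,\nu\quad\text{(PE)},\qquad \mathcal R\ge\nu^{1/\kappa+o(1)}\quad\text{(KL)}.$$

The proof is in Appendix C. For KL, Eq. (3) shows that RM guarantees adversarial risk $(1+o(1))\Phi(\nu)$, whereas the best guarantee of ARM is $(\kappa+o(1))\Phi(\nu)$.

**Implication for finite samples:** Take the KL divergence with $\delta=0.5$, the radius in the experiments of Hu et al. Consider $10^6$ examples, of which one has $\xi=-(9.5,8.5)$, ten thousand have $\xi=(1,0)$, and the rest have $\xi=(0,1)$. Here $\kappa=19$, $\Phi(10^{-6})\in(0.050,0.051)$ and $\Phi(10^{-2})\in(0.22,0.23)$, so Theorem 1 applies. ERM with the hinge loss makes one mistake. AERM makes at least ten thousand, whatever loss and regularizer it uses.

**Implication for structural ARM:** Hu et al. propose to tie the weights together within latent categories. If the categories are the three atoms of Eq. (4), the tied objective equals $J$ and the structural adversarial risk equals $\mathcal R_{\rm adv}$. Theorem 1 then applies unchanged. Grouping therefore need not help when outliers form a category of their own.

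**Remark 1 (Euclidean margins and intercepts).** In Theorem 1, multiply coordinate $j$ by $\sqrt{\gamma/b_j}$. The inputs then lie in the unit ball, and the unit vector $(\sqrt{\gamma b_1},\sqrt{\gamma b_2})$ has margin $\gamma$ off the outliers. The class of regularizers is preserved by this scaling, so the theorem also holds for Euclidean margins.

To allow an unpenalized intercept, let $y$ be uniform and independent of $\xi$. The objective is convex and even in the intercept, so the slope of any solution solves Eq. (2). At least half of the minority or half of the majority is then misclassified.

## 4 Analysis of DRSL with Gaussian Inputs

The example of Section 3 has inputs of very different sizes. We now show that a gap remains when the inputs are Gaussian and only the labels are corrupted.

Let $\mathcal N(\nu)$ consist of the distributions with $x\sim N(0,I_d)$, $d\ge2$, for which some unit vector $\theta^\circ$ has $\mathcal R(\theta^\circ)\le\nu$. We use $\Omega(\theta)=\lambda\|\theta\|^2$ and write $\Lambda=\log(1/\nu)$. Positive constants $c,C$ depend only on $\delta$ and may change between occurrences. We assume that $\nu$ is small enough in terms of $\delta$.

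**Theorem 3.** *There is $p\in\mathcal N(\nu)$ with $d=2$ such that the following holds for every non-increasing Lipschitz loss. If $\lambda=0$, every solution of ARM satisfies*
$$\mathcal R\ge c(\nu\Lambda)^{2/3}\quad\text{(PE)},\qquad \mathcal R\ge c/\Lambda\quad\text{(KL)}.$$
*For every $\lambda\ge0$, every solution of ARM satisfies*
$$\mathcal R\ge c\nu\Lambda\quad\text{(PE)},\qquad \mathcal R\ge\nu e^{c\sqrt\Lambda}\quad\text{(KL)}.$$

The proof is in Appendix E. The theorem covers the hinge and logistic losses. Unlike Theorem 1, it does not cover the squared or exponential loss. The next theorem shows that all four rates are attained.

**Theorem 4.** *Let $p\in\mathcal N(\nu)$ in any dimension, and use the hinge loss. If $\lambda=0$, every solution of RM satisfies $\mathcal R\le C\nu\sqrt\Lambda$, and every solution of ARM satisfies*
$$\mathcal R\le C(\nu\Lambda)^{2/3}\quad\text{(PE)},\qquad \mathcal R\le C/\Lambda\quad\text{(KL)}.$$
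*If $\lambda=1$, every solution of ARM satisfies*
$$\mathcal R\le C\nu\Lambda\quad\text{(PE)},\qquad \mathcal R\le\nu e^{C\sqrt\Lambda}\quad\text{(KL)}.$$

The proof is in Appendix F.

**Implication for robustness:** Consider the KL divergence, $\lambda=0$, and the distribution of Theorem 3. The *ordinary* risk of ARM with the hinge loss has order $\Phi(\nu)$, which is the *adversarial* risk of $\theta^\circ$. Reweighting at test time applies $\Phi$ a second time. By Eq. (3), the adversarial risks are
$$(1+o(1))\frac{\delta}{\log(1/\nu)}\ \text{ for RM},\qquad (1+o(1))\frac{\delta}{\log\log(1/\nu)}\ \text{ for ARM}.$$

**Implication for regularization:** For Gaussian inputs, regularization removes most of the gap, although it never restores the rate of RM. Under the margin condition alone, Theorem 1 shows that it improves the adversarial risk guarantee by at most a factor of 4.

## 5 Conclusion

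The equivalence between DRSL and ERM found by Hu et al. does not extend, even approximately, to linear models with convex losses. Under a margin condition, ERM guarantees adversarial risk $\Phi(\kappa\nu)$, while DRSL can guarantee only a quantity of order $\kappa\Phi(\nu)$. For Gaussian inputs, we determined the rates for the PE and KL divergences, with and without regularization. These results compare guarantees over families of distributions, and they allow DRSL to help on a particular distribution.

## Appendix A. Adversarial Weights for the KL and PE Divergences

We record a standard duality fact (Ben-Tal et al., 2013; Duchi & Namkoong, 2021) in the form we need. The Gibbs variational inequality and the Cauchy-Schwarz inequality give, for all $T>0$ and $\mu\in\mathbb R$,
$$\rho(L)\le T\delta+T\log\mathbb E e^{L/T}\ \ \text{(KL)},\qquad \rho(L)\le\mu+\sqrt{(1+\delta)\,\mathbb E(L-\mu)_+^2}\ \ \text{(PE)}.\tag{5}$$

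**Lemma 1.** *Suppose that all exponential moments of $L$ are finite and that $m=\mathbb P(L=\operatorname{ess\,sup}L)$ satisfies $\Phi(m)<1$. Then there are $T>0$ and $\mu$ such that, with $\psi=(L-\mu)/T$, the unique maximizer in Eq. (1) is*
$$r=e^\psi\quad\text{(KL)},\qquad r=\psi_+\quad\text{(PE)}.$$
*It satisfies $\mathbb E f(r)=\delta$, and Eq. (5) is an equality for these $T$ and $\mu$.*

*Proof.* Normalize $e^{L/T}$ or $(L-\mu)_+$ to have mean one. Its divergence is continuous in the parameter and tends to $0$ as $T\to\infty$ or $\mu\to-\infty$.

As $T\downarrow0$ or $\mu\uparrow\operatorname{ess\,sup}L$, the reweighted distribution concentrates on $\{L>l\}$ for every $l<\operatorname{ess\,sup}L$. The lower limit of the divergence is therefore at least $\log(1/m)$ for KL and $1/m-1$ for PE. This exceeds $\delta$ because $\Phi(m)<1$.

Some parameter thus gives divergence exactly $\delta$. Substitution shows that this $r$ attains the bound in Eq. (5). Uniqueness follows from the equality cases of the two inequalities. ∎

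## Appendix B. Proofs of Theorem 1 and Corollary 1

Number the atoms of Eq. (4) by $0,1,2$ in the order listed. Let $\mathcal Q$ be the compact set of distributions $q=(q_0,q_1,q_2)$ that the adversary can produce. Every $q\in\mathcal Q$ has $q_0\le\Phi(\nu)$ and $q_1\le\Phi(\eta)$. The next lemma removes the loss and the regularizer from the problem.

**Lemma 2.** *Assume $(1+b_2)\Phi(\nu)+\Phi(\eta)<1$. Suppose that, for some loss and regularizer, ARM has a solution with $\theta_1,\theta_2\ge0$. Then there are $\zeta\in[-1/b_1,\,1/(1+b_2)]$ and a maximizer $q$ of $q_0+\zeta q_1$ over $\mathcal Q$ such that*
$$q_1\ge b_1q_0\qquad\text{and}\qquad \Phi(\nu)\le\Big(\frac1{b_1}+\frac1{1+b_2}\Big)\max\{q_1,\eta\}.\tag{6}$$

*Proof.* We use Danskin's theorem (1967): a one-sided directional derivative of $J$ is the largest directional derivative of the $q$-expected loss, over the maximizing $q\in\mathcal Q$.

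*The origin is not a solution.* By assumption, $q_2-b_2q_0=1-q_1-(1+b_2)q_0>0$ on $\mathcal Q$. Also $\nabla\Omega(0)=0$ by symmetry. The derivative of the objective at $0$ in direction $(0,1)$ is therefore
$$\max_{q\in\mathcal Q}\ \phi'(0)(q_2-b_2q_0)<0.$$

*Reduction to the decreasing part of $\phi$.* Let $\bar m\in(0,\infty]$ be the right endpoint of the largest interval on which $\phi$ is non-increasing. Replacing each $\theta_j$ by $\min\{\theta_j,\bar m\}$ increases none of the three losses and does not increase $\Omega$. We may thus assume $0\le\theta_1,\theta_2\le\bar m$.

*The shape of the loss vector.* The outlier margin is $m_0=-b_1\theta_1-b_2\theta_2<0$. Put $L_0=\phi(m_0)$, $L_1=\phi(\theta_1)$ and $L_2=\phi(\theta_2)$. Then $L_0>\phi(0)\ge L_1,L_2$. Define
$$\zeta=\frac{L_1-L_2}{L_0-L_2}.$$
The adversary's maximizers are exactly the maximizers of $q_0+\zeta q_1$.

By convexity, the chord of $\phi$ between $\theta_1$ and $\theta_2$ is no steeper than the chord between $m_0$ and $\theta_2$. Hence $\zeta$ lies between $0$ and
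$$\frac{\theta_2-\theta_1}{\theta_2-m_0}=\frac{\theta_2-\theta_1}{b_1\theta_1+(1+b_2)\theta_2}\in\Big[-\frac1{b_1},\frac1{1+b_2}\Big].$$

*Optimality in the first coordinate.* The derivative of $\Omega$ at $\theta$ in direction $(-1,0)$ is non-positive. The derivative of $J$ in this direction must therefore be non-negative. So some maximizer $q$ satisfies
$$0\le b_1q_0\,\phi'_+(m_0)-q_1\,\phi'_-(\theta_1)\le\phi'_+(m_0)\,(b_1q_0-q_1),$$
where $\phi'_\pm$ are the one-sided derivatives and we used $\phi'_+(m_0)\le\phi'_-(\theta_1)$. Since $\phi'_+(m_0)<0$, we obtain $q_1\ge b_1q_0$.

*Optimality of the adversary.* Let $q^\circ\in\mathcal Q$ give mass $\Phi(\nu)$ to the outliers and scale the other two atoms by a common factor. Then $q_1^\circ\le\eta$, and
$$\Phi(\nu)-(-\zeta)_+\,\eta\le q_0^\circ+\zeta q_1^\circ\le q_0+\zeta q_1\le(1/b_1+\zeta)\,q_1.$$
Since $1/b_1+\zeta\ge0$, this gives $\Phi(\nu)\le(1/b_1+\zeta_+)\max\{q_1,\eta\}$, which implies Eq. (6). ∎

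**Proof of Theorem 1.** Here $b_1=1+b_2=\kappa/2$, so $(1+b_2)\Phi(\nu)+\Phi(\eta)<3/4$. If a solution had both coordinates non-negative, Lemma 2 would give $\Phi(\nu)\le4\Phi(\eta)/\kappa$, contrary to the assumption. Thus $\theta_1<0$ or $\theta_2<0$. Since $\nu,\eta<1/4$, the majority has mass above $1/2$, and the first claim follows.

For the second claim, the expected hinge loss is at least
$$\nu(1+b_1\theta_1+b_2\theta_2)+\eta(1-\theta_1)_++(1-\nu-\eta)(1-\theta_2)_+,$$
with equality at $(1,1)$. We have $\eta>b_1\nu$ and $1-\nu-\eta>1/2>b_2\nu$, so this separable lower bound is uniquely minimized at $(1,1)$. That classifier errs only on the outliers. Every linear classifier errs on some atom, and the outliers are the lightest atom. ∎

**Proof of Corollary 1.** For fixed $s>0$, superlinearity gives $\nu f(s/\nu)\to\infty$ as $\nu\to0$. Hence $\Phi(\nu)\to0$. For fixed $K>1$, the value $s=K\nu$ is feasible for small $\nu$, because $f(K)$ is finite and $f$ is continuous at $1$. Hence $\Phi(\nu)/\nu\to\infty$.

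Take $\kappa=1/\Phi(\nu)$, and fix $\eta$ with $\Phi(\eta)=1/5$. Then $\kappa\to\infty$ and $\kappa\nu\to0$, so both parts of Theorem 1 apply for small $\nu$. RM has adversarial risk $\Phi(\nu)$, which tends to $0$. ∎

## Appendix C. Proof of Theorem 2

**Upper bound for KL:** Proposition 1 gives $\Phi(\mathcal R)\le\kappa\Phi(\nu)$. By Eq. (3), $\log(1/\mathcal R)\ge(1/\kappa-o(1))\log(1/\nu)$.

**Upper bound for PE:** Let $\theta$ be a solution, let $L$ be its hinge loss, and let $A=\{\theta^{\circ\top}\xi<\gamma\}$. We may assume that $\mathcal R(\theta)=\mathbb P(L\ge1)>0$. For small $\nu$,
$$\rho(L)\le\kappa\Phi(\nu)<1\le\operatorname{ess\,sup}L.$$
So Lemma 1 applies, and its parameter satisfies $\mu\le\rho(L)=o(1)$.

For $\epsilon\in[0,1]$, the hinge loss of $(1-\epsilon)\theta+\epsilon\theta^\circ/\gamma$ is at most $L+\epsilon(\kappa\mathbf 1_A-L)$. Eq. (5) and the optimality of $\theta$ show that $\mathbb E(L+\epsilon(\kappa\mathbf 1_A-L)-\mu)_+^2$ is minimized at $\epsilon=0$. Differentiating there and writing $w=(L-\mu)_+/(1-\mu)$, we get
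$$\mathbb E[wL]\le\kappa\,\mathbb E[w\mathbf 1_A].$$
Since $wL\ge\mathbf 1\{L\ge1\}$, it follows that
$$\mathcal R(\theta)\le\mathbb E\big[\mathbf 1_A\big(\mathbf 1\{L\ge1\}+w(\kappa-L)\big)\big].$$

If $L<1$, then $w\le1$ and the inner expression is at most $\kappa\le1+\kappa^2/4$. If $L\ge1$, then $w\le L/(1-\mu_+)$ and it is at most $1+\kappa^2/(4(1-\mu_+))$. The claim follows from $\mathbb P(A)\le\nu$.

**Lower bounds:** We use Eq. (4) with fixed $b_1,b_2$ and with $\eta\to0$, so the assumption of Lemma 2 holds for small $\nu$. To prove $\mathcal R\ge\eta$, it suffices to contradict Eq. (6).

Let $r_0,r_1,r_2$ be the weights corresponding to the maximizer $q$ of that lemma. They are given by Lemma 1 for the loss vector $(1,\zeta,0)$. The atom with the smallest loss has weight at most $1$.

For PE, take $b_1=1+b_2=\kappa/2$ and $\eta=K\nu$ with any fixed $K<b_1^2$. If $\zeta\ge0$, convexity of $\psi\mapsto\psi_+$ gives $r_1\le\zeta r_0+(1-\zeta)r_2$. If $\zeta<0$, then $r_1\le1$. In both cases $r_1\le r_0/b_1+1$. The first part of Eq. (6) now gives
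$$q_1\le Kq_0/b_1+\eta\le(K/b_1^2)\,q_1+\eta,$$
so $q_1=O(\nu)$. The second part gives $\Phi(\nu)=O(\nu)$, contradicting Eq. (3). Finally, let $K\uparrow\kappa^2/4$.

For KL, fix $a>1/\kappa$ and take $\eta=\nu^a$. Choose $b_1$ so small that $1/(1+b_2)=1/(\kappa-b_1)<a$. If $\zeta\ge0$, then $r_1=r_0^\zeta r_2^{1-\zeta}\le\nu^{-\zeta}$. If $\zeta<0$, then $r_1\le1$. Eq. (6) thus gives $\Phi(\nu)=O(\nu^{a-1/(1+b_2)})$, again contradicting Eq. (3). Finally, let $a\downarrow1/\kappa$. ∎

## Appendix D. Optimality Conditions for Gaussian Inputs

Let $p\in\mathcal N(\nu)$, let $\phi$ be a non-increasing Lipschitz loss, and let $\theta\ne0$ be a solution of ARM. Put
$$s=\|\theta\|,\qquad u=\theta/s,\qquad t=u^\top\xi.$$
Since $|t|=|u^\top x|$, the variable $t$ has a density bounded by $1$.

The loss $\phi$ is strictly decreasing up to some positive argument, so $\phi(st)$ has no atom at its essential supremum. Lemma 1 therefore applies with $\psi(t)=(\phi(st)-\mu)/T$. Define
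$$g(t)=-\psi'_-(t),\qquad h(t)=r(t)g(t).$$
The functions $r,g,h$ are non-negative and non-increasing, and they grow at most exponentially. For RM, we use the same notation with $r=1$ and $\psi(t)=\phi(st)$.

Eq. (5) bounds $J$ from above by a function that agrees with $J$ at $\theta$. By dominated convergence, this function is differentiable at $\theta$, with gradient $\mathbb E[r\,\phi'(st)\,\xi]$. Optimality makes this gradient equal to $-2\lambda\theta$. Thus $\mathbb E[h(t)\xi]$ is a non-negative multiple of $u$, and it vanishes if $\lambda=0$. This is the population form of the steeper-loss condition of Hu et al.

The component along $u$ gives
$$\mathbb E[h(t)|t|;\ t<0]\le\mathbb E[h(t)t;\ t>0],\quad\text{with equality if }\lambda=0.\tag{7}$$

For a unit vector $v\perp u$, we have $\mathbb E[h(t)v^\top\xi]=0$. Independence of $u^\top x$ and $v^\top x$ also gives
$$\mathbb E[h(|t|)\operatorname{sign}(t)\,v^\top\xi]=\mathbb E[h(|u^\top x|)\operatorname{sign}(u^\top x)\,v^\top x]=0.$$
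Subtracting these two identities yields
$$\mathbb E[H(t)\,v^\top\xi;\ t<0]=0,\qquad H(t)=h(t)+h(-t).\tag{8}$$
For $t<0$, we have $h(t)\le H(t)\le2h(t)$.

## Appendix E. Proof of Theorem 3

**Construction:** Let $x\sim N(0,I_2)$, and let $\omega$ be the polar angle of $\operatorname{sign}(x_1)x$. It is uniform on $(-\pi/2,\pi/2)$ and independent of $\|x\|$. Set $y=\operatorname{sign}(x_1)$, except that the label is flipped on
$$A=\{\|x\|\ge M,\ \pi/6\le\omega\le\pi/3\},\qquad M^2=2\log\frac1{6\nu}.$$
Then $\mathbb P(A)=\nu$. Every direction has negative margin on a set of positive mass, so solutions exist. Since $\mathcal R(0)=1$, we may assume $\theta\ne0$.

Write $u=(\cos\alpha,-\sin\alpha)$ with $\alpha\in(-\pi,\pi]$, and put $a=|\alpha|$. We have $\mathcal R(\theta)\ge a/\pi-\nu$, so all claims hold if $a>M^{-2}$. From now on, assume $a\le M^{-2}\le1/32$.

Take $v=(\sin\alpha,\cos\alpha)$. On $A$, we have $\omega+\alpha\in[\pi/12,5\pi/12]$, so
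$$t\le-\|x\|/4,\qquad v^\top\xi\le-\|x\|/4.$$
Outside $A$, the event $t<0$ is the wedge $W=\{|\omega+\alpha|>\pi/2\}$. It has probability $a/\pi$, and on it $t\ge-a\|x\|$. In particular, $\mathcal R(\theta)=\nu+a/\pi$, so it suffices to bound $a$ from below.

Put $\tau=aM$, $r_0=r(-\tau)$ and $g_0=g(-\tau)>0$. Note that $a\le\tau\le\sqrt a$.

**Step 1: the wedge must balance the outliers.** Let $I_A=\mathbb E[h(t)\|x\|;A]$ and $I_W=\mathbb E[h(t)\|x\|;W]$. Eq. (8) gives $I_A\le8I_W$.

On $W$, we have $h(t)\le r_0g_0$ where $\|x\|<M$, and $h(t)\le h(-\|x\|/4)$ elsewhere. On $A$, we have $h(t)\ge h(-\|x\|/4)$. The angular probabilities of $W$ and $A$ are $a/\pi$ and $1/6$. Therefore
$$I_W\le\frac a\pi\big(r_0g_0\,\mathbb E\|x\|+6I_A\big)\le\frac a2r_0g_0+16aI_W.$$
Since $a\le1/32$, this gives $I_W\le ar_0g_0$. Hence
$$\mathbb E[h(t)\|x\|;\ t<0]=I_A+I_W\le9ar_0g_0.\tag{9}$$
The margin is unbounded below on $A$, so $I_A>0$. Thus $a>0$ and $r_0>0$.

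**Step 2: steep weights force a large angle.** Let $\beta$ be the relative slope of $r$ at $-\tau$. That is, $\beta=g_0$ for KL and $\beta=g_0/r_0$ for PE.

On $A$, we have $t\le-\tau-M/5$. Convexity then gives $\psi(t)\ge\psi(-\tau)+g_0M/5$ and $g(t)\ge g_0$. Inserting these bounds in $I_A$ and using Eq. (9), we obtain
$$9a\ge\nu Me^{\beta M/5}\quad\text{(KL)},\qquad 9a\ge\nu M(1+\beta M/5)\quad\text{(PE)}.\tag{10}$$
For RM, the same argument gives $9a\ge\nu M$. This is the lower bound of Diakonikolas et al. (2020), here for every $\lambda$.

**Step 3: the weights are steep.** We claim that
$$\beta\ge c\ \text{ for every }\lambda\ge0,\qquad \beta\ge c/\sqrt a\ \text{ if }\lambda=0.\tag{11}$$
Define
$$\epsilon=\frac{\delta}{8+4\delta},\qquad c_0=\min\Big\{\frac\epsilon2,\ \frac{\delta}{18(1+\delta/2)^2}\Big\}.$$
Both claims hold if $\beta\sqrt a>c_0$. Assume otherwise, so that $\beta a\le\beta\tau\le c_0$.

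For $t<-\tau$, convexity gives $\psi(t)-\psi(-\tau)\le g(t)|t|$. For $t\ge-\tau$, this difference is non-positive. Multiplying by $r$, taking expectations and using Eq. (9), we get
$$\mathbb E[r\psi]\le\psi(-\tau)+9ar_0g_0.$$
The divergence constraint is tight, so this reads
$$\delta\le\log r_0+9a\beta r_0\quad\text{(KL)},\qquad 1+\delta\le r_0+9a\beta r_0^2\quad\text{(PE)}.$$
By the choice of $c_0$, each inequality forces $r_0\ge1+\delta/2$.

Choose $t_1$ with $\mathbb P(|x_1|\le t_1)=1/(1+\delta/4)$. It depends only on $\delta$. Since $r$ is non-increasing and has mean one,
$$r(t_1)\le1+\delta/4\le(1-2\epsilon)r_0.$$
Next put $t_0=\epsilon/(2\beta)$. The function $r$ is convex in $t$, so
$$r(t_0)\ge r_0\big(1-\beta(t_0+\tau)\big)\ge(1-\epsilon)r_0.$$
Thus $t_0<t_1$, which proves $\beta\ge c$.

Now let $\lambda=0$. Almost everywhere, $h=-r'$ for KL and $h=-(r^2/2)'$ for PE. In both cases, the last two displays give
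$$\int_{t_0}^{t_1}h(t)\,dt\ge c\,r_0g_0/\beta.$$

The density of $t$ on $(0,t_1)$ is at least $c$. To see this, consider the region where $0<u^\top x<t_1$ and $0<\operatorname{sign}(\alpha)\,v^\top x<1$. There $x_1>0$ and $\|x\|<M$, so $t=u^\top x$.

Equality in Eq. (7), together with Eq. (9), now yields
$$9ar_0g_0\ge\mathbb E[h(t)t;\ t>0]\ge c\,t_0\int_{t_0}^{t_1}h(t)\,dt\ge c\,r_0g_0/\beta^2.$$
This proves Eq. (11).

**Conclusion:** Recall that $M^2\sim2\Lambda$. For any $\lambda$, inserting $\beta\ge c$ in Eq. (10) gives $a\ge\nu Me^{cM}/9$ for KL and $a\ge c\nu M^2$ for PE.

Let $\lambda=0$. For KL, Eq. (10) and $a\le1$ give $\beta\le CM$, so Eq. (11) gives $a\ge c/M^2$. For PE, Eqs. (10) and (11) give $a^{3/2}\ge c\nu M^2$. ∎

## Appendix F. Proof of Theorem 4

Let $A=\{\theta^{\circ\top}\xi\le0\}$, so that $\mathbb P(A)\le\nu$. For any standard normal variable $n$, possibly dependent on $A$, splitting at $|n|=2\sqrt\Lambda$ gives
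$$\mathbb E[|n|;A]\le C\nu\sqrt\Lambda,\qquad \mathbb E[n^2;A]\le C\nu\Lambda.\tag{12}$$

**Step 1: the solution makes an acute angle with $\theta^\circ$.** Fix $\epsilon$ with $\Phi(\epsilon)=1/8$. Since $\mathbb P(|\theta^{\circ\top}x|<\epsilon)\le\epsilon$, subadditivity of $\rho$ gives
$$J(\theta^\circ/\epsilon)\le\Phi(\epsilon)+\rho\big((1+|\theta^{\circ\top}x|/\epsilon)\mathbf 1_A\big).$$
The last term tends to $0$ with $\nu$, uniformly in $p$. This follows from Eq. (5), with $\mu=0$ for PE and with an arbitrarily small fixed $T$ for KL. Hence $J(\theta^\circ/\epsilon)\le1/4$. The same bound holds for RM.

If $\lambda=0$, then $\mathcal R(\theta)\le J(\theta)\le1/4$. So $\theta\ne0$, and its angle $\alpha$ with $\theta^\circ$ satisfies $\alpha/\pi\le1/4+\nu<1/2$.

If $\lambda=1$, convexity and $J(0)=1$ give $J(\epsilon\theta^\circ/4)\le1-3\epsilon^2/16$. Writing $\epsilon'=\epsilon^2/16$ and comparing $\theta$ with this point, we obtain
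$$J(\theta)+\|\theta\|^2\le1-2\epsilon'.\tag{13}$$
Hence $0<s\le1$. Since $J(\theta)\ge1-s\,\mathbb Et$, we have $\mathbb Et\ge2\epsilon'$. On the other hand, Eq. (12) gives $\mathbb Et\le\sqrt{2/\pi}\cos\alpha+C\nu\sqrt\Lambda$. So again $\alpha<\pi/2$.

**Step 2: reduction to the outliers.** Write $\theta^\circ=u\cos\alpha+v\sin\alpha$ with a unit vector $v\perp u$. The variables $n_1=u^\top x$ and $n_2=v^\top x$ are independent standard normals. Put $\|n\|^2=n_1^2+n_2^2$.

We have $h(0)>0$. Otherwise $r$ would vanish for $t\ge0$, and Eq. (7) would force it to vanish almost surely for $t<0$ as well. Rescale $h$ so that $h(0)=1$. For $t>1/s$, we have $h(t)=0$. For $t\le1/s$, there is $\beta>0$ such that
$$h(t)=1\ \ \text{(RM)},\qquad h(t)=(1-\beta t)_+\ \ \text{(PE)},\qquad h(t)=e^{-\beta t}\ \ \text{(KL)}.$$

Let $W$ be the wedge where $u^\top x$ and $\theta^{\circ\top}x$ have opposite signs. Polar coordinates give $\mathbb P(W)=\alpha/\pi$ and $\mathbb E[|n_2|;W]=\sin\alpha/\sqrt{2\pi}$.

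The event $\{t<0\}$ is the disjoint union of $W\setminus A$ and $B=A\cap\{t<0\}$. On $W\setminus A$, we have $H(t)\ge1$. We also have $v^\top\xi=|n_2|$ there, because $\alpha$ is acute. Eqs. (8) and (12) therefore give
$$\frac{\sin\alpha}{\sqrt{2\pi}}-C\nu\sqrt\Lambda\le2G,\qquad G=\mathbb E[h(t)|n_2|;B].$$
Since $\mathcal R(\theta)\le\nu+\alpha/\pi$, it follows that
$$\mathcal R(\theta)\le C(\nu\sqrt\Lambda+G).\tag{14}$$
For RM, Eq. (12) gives $G\le C\nu\sqrt\Lambda$, which proves the claim for RM.

For both divergences, Eq. (7) and the bound on the density of $t$ give
$$\mathbb E[h(t)|t|;B]\le\int_0^\infty te^{-\beta t}\,dt=\beta^{-2}.\tag{15}$$

**Step 3: the PE divergence.** On $B$, we have $h(t)=1+\beta|t|$. Eqs. (12) and (15) give $\mathbb E[t^2;B]\le\min\{C\nu\Lambda,\beta^{-3}\}$. By the Cauchy-Schwarz inequality,
$$G\le C\nu\sqrt\Lambda+C\min\big\{\beta\nu\Lambda,\ \sqrt{\nu\Lambda/\beta}\big\}.\tag{16}$$
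The minimum is at most $(\nu\Lambda)^{2/3}$ for every $\beta$. Eq. (14) gives the claim for $\lambda=0$.

**Step 4: the KL divergence.** On $B$, we have $h(t)=e^{\beta|n_1|}$. We split $B$ into three parts.

- Where $\beta|n_1|\le\Lambda/2$, we have $h\le\nu^{-1/2}$. By Eq. (12), this part contributes at most $C\sqrt{\nu\Lambda}$ to $G$.
- Where $\beta|n_1|>\Lambda/2$ and $|n_2|\le2\beta$, we have $|n_2|\le4\beta^2|t|/\Lambda$. By Eq. (15), this part contributes at most $4/\Lambda$.
- On the remaining part, $\Lambda/2<\beta|n_1|\le|n_1n_2|/2\le\|n\|^2/4$. It contributes at most $\mathbb E[\|n\|e^{\|n\|^2/4};\ \|n\|^2>2\Lambda]\le C\sqrt{\nu\Lambda}$.

Thus $G\le C/\Lambda$, and Eq. (14) gives the claim for $\lambda=0$.

**Step 5: the case $\lambda=1$.** We first show that $\beta\le C$. Since $s\le1$, we have $J(\theta)\ge\mathbb E[r;\ t\le\epsilon']-\epsilon'$. By Eq. (13), $\mathbb E[r;\ t>\epsilon']\ge\epsilon'$, and so $r(\epsilon')\ge\epsilon'$.

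On $[0,\epsilon']$, the function $r$ is positive and proportional to $h$, and its logarithmic derivative is at most $-\beta$. Therefore
$$1=\mathbb Er\ge r(\epsilon'/2)\,\mathbb P(|n_1|\le\epsilon'/2)\ge c\,e^{\beta\epsilon'/2},$$
which gives $\beta\le C$.

For PE, Eq. (16) now gives $G\le C\nu\Lambda$. For KL, we have $G\le\mathbb E[\|n\|e^{C\|n\|};A]$. The part with $\|n\|\le2\sqrt\Lambda$ is at most $2\nu\sqrt\Lambda\,e^{2C\sqrt\Lambda}$. The rest is at most
$$e^{-\Lambda}\,\mathbb E\big[\|n\|e^{C\|n\|+\|n\|^2/4}\big]=O(\nu).$$
Eq. (14) completes the proof. ∎
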